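\documentclass[twoside,leqno]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Complexity Bounds for\\ Model-Based Derivative-Free Methods.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based trust-region methods minimize a function from its values alone, recycling old samples and repairing their geometry one point at a time. Chaudhry and Scheinberg showed that such a method finds an $\epsilon$-stationary point of a smooth function of $n$ variables in $\cO(n^2\epsilon^{-2})$ possibly noisy evaluations. In random subspaces of dimension $q$, they showed that it needs $\cO(nq\epsilon^{-2})$ exact evaluations in expectation. We give one short, self-contained proof of both bounds. The interpolation error is bounded by expanding a square, and a single potential function counts the iterations of both the deterministic and the randomized method.
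\end{abstract}

\section{Introduction.}

Derivative-free optimization (DFO) deals with objectives that can be evaluated but whose derivatives are unavailable. Evaluations are usually expensive, so a method is judged by how many it uses. The model-based trust-region methods that go back to Powell \cite{Powell} save evaluations by interpolating at points that were sampled earlier, and they use Lagrange polynomials to decide which of these points to replace. Their convergence theory is presented in \cite{CSV}.

Chaudhry and Scheinberg \cite{CS} proved that a method of this kind is competitive in the worst case. Their geometry-correcting algorithm needs $\cO(n^2\epsilon^{-2})$ evaluations \cite[Theorem 4.5]{CS}, and its random subspace version needs $\cO(nq\epsilon^{-2})$ in expectation \cite[Theorem 6.13 and Section 6.3]{CS}. They bound the interpolation error through the eigenvalues of a scaled Gram matrix and of its inverse. They count iterations once for the deterministic method and again for the randomized one, the second time through four lemmas based on the stochastic process analysis of \cite{CartisScheinberg}. The sequel \cite{CSS} treats algorithms closer to Powell's, as well as noise in subspaces; it reuses the matrix bound and the deterministic count. Cartis and Roberts \cite{CR26} obtain the subspace rate, with high probability and for a different algorithm, from their earlier analysis \cite{CR23}.

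We prove both bounds of \cite{CS}, for the same algorithms, using two observations.
\begin{enumerate}
\item In a well-poised set in the unit ball, the gradient of each Lagrange polynomial is close to its own interpolation point. The error bound of \cite{CS} then follows in one line, with no matrices or eigenvalues (Lemma \ref{lem:poised}).
\item Add to the scaled oracle value the number of radius updates that separate the current radius from a reference radius. This sum drops at every update, unless a radius that is already small is reduced (Lemma \ref{lem:count}). This replaces both counts. Since it tracks the oracle value, noise does not accumulate in it.
\end{enumerate}
The remaining steps are short. Lemma \ref{lem:round} is a condensed form of an argument in \cite{CS}, Lemma \ref{lem:reduce} is the usual trust-region estimate, and Lemma \ref{lem:haar} is an application of Markov's inequality. All are proved below.

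The problem is $\min_{x\in\R^n}\phi(x)$. We write $N_\epsilon$ for the number of oracle calls made until an iterate first satisfies $\|\nabla\phi(x)\|\le\epsilon$. Norms are Euclidean, and the following assumptions are in force throughout.

\begin{assumption}[Objective]\label{as:phi}
We have $\phi\ge\phi^\star$ on $\R^n$ for some $\phi^\star\in\R$, and $\nabla\phi$ exists and is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Oracle]\label{as:f}
The oracle evaluates a function $f$ with $|f-\phi|\le\epsilon_f$ on $\R^n$, where $\epsilon_f\ge0$.
\end{assumption}

Section \ref{sec:method} states the method and bounds the cost of correcting the geometry. Section \ref{sec:model} treats model accuracy, and Section \ref{sec:complexity} proves the main result, Theorem \ref{thm:main}. Section \ref{sec:poly}, which that proof does not use, covers interpolation of higher degree.

\section{Geometry-correcting method and the cost of a round.}\label{sec:method}

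The method takes steps $Qv$ with $v\in\R^q$, where $Q\in\R^{n\times q}$ has orthonormal columns. In the \emph{full-space version}, $q=n$ and $Q=I$. In the \emph{subspace version}, each new $Q$ is drawn from the Haar distribution, independently of the past. For the current iterate $x$, matrix $Q$ and radius $\Delta$ we write
\[
F(y)=f(x+Qy)-f(x),\qquad G=Q^T\nabla\phi(x),\qquad B_\Delta=\{y\in\R^q:\|y\|\le\Delta\}.
\]

\begin{definition}[Lagrange polynomials and $\Lambda$-poisedness]
Let $\cY=(y_1,\dots,y_q)$ be a basis of $\R^q$, and let $w_1,\dots,w_q$ be the dual basis: $w_i^Ty_i=1$ and $w_i^Ty_j=0$ for $j\ne i$. The Lagrange polynomials of $\cY$ are $\ell_i(y)=w_i^Ty$. We call $\cY$ $\Lambda$-poised in $B_\Delta$ if $\cY\subset B_\Delta$ and $|\ell_i|\le\Lambda$ on $B_\Delta$ for every $i$.
\end{definition}

The maximum of $|\ell_i|$ on $B_\Delta$ is $\Delta\|w_i\|$, and it is attained exactly at $\pm\Delta w_i/\|w_i\|$.

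\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Geometry-correcting method of \cite{CS}}}\label{alg}
\textbf{Inputs:} $x=x_0$, $\Delta=\Delta_0>0$, and parameters $\gamma,\eta_1\in(0,1)$, $\eta_2>0$, $\Lambda>1$.\;
\textbf{Initialization:} Take $Q$ and a list $\cY$ of at most $q$ points of $\R^q$. Evaluate $f(x)$, and $F$ on $\cY$.\;
\For{$k=0,1,2,\dots$}{
Form $m(y)=g^Ty+\frac12y^THy$. If $\cY$ is a basis, $g$ is given by $g^Ty_i=F(y_i)$ for all $i$.\;
Compute an approximate minimizer $v\in B_\Delta$ of $m$, and evaluate $F(v)$.\;
\eIf{$\|g\|\ge\eta_2\Delta$ and $F(v)\le\eta_1m(v)$}{
\emph{Success.} Set $x\gets x+Qv$ and $\Delta\gets\Delta/\gamma$. Drop a longest point of $\cY$, append $0$, and subtract $v$ from every point.\;
}{
Perform the first of the following steps that applies.\;
(i) If $|\cY|<q$, append $v$.\;
(ii) If $\cY\not\subset B_\Delta$, replace a longest point by $v$.\;
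(iii) If $\cY$ is not $\Lambda$-poised in $B_\Delta$, maximize $|\ell_i(y)|$ over $i$ and $y\in B_\Delta$, replace $y_i$ by the maximizer $y$, and evaluate $F(y)$.\;
(iv) \emph{Reduction.} Set $\Delta\gets\gamma\Delta$.\;
}
In the subspace version, if $\Delta$ has changed, draw a new $Q$ and evaluate $F$ on $\cY$.\;
}
\end{algorithm}

The two versions of Algorithm \ref{alg} are Algorithms 2 and 4 of \cite{CS} with linear interpolation. We have made explicit the evaluations needed when $Q$ changes. In \cite{CS} the points are taken to be linearly independent whenever step (iii) is reached. We also allow dependent points: step (iii) then replaces a point lying in the span of the others by a vector of length $\Delta$ orthogonal to them. The assumption on the models is the usual one.

\begin{assumption}[Bounded Hessians and Cauchy decrease]\label{as:tr}
There are constants $\kappa_{bhm}>0$ and $\kappa_{fcd}\in(0,1]$ such that every iteration has
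\[
\|H\|\le\kappa_{bhm}\qquad\text{and}\qquad -m(v)\ge\frac{\kappa_{fcd}}2\|g\|\min\Big\{\frac{\|g\|}{\kappa_{bhm}},\Delta\Big\}.
\]
\end{assumption}

Combining this with the two tests for a success, we see that every success satisfies
\begin{equation}\label{eq:decrease}
f(x)-f(x+Qv)\ge C_2\Delta^2,\qquad\text{where } C_2=\frac{\eta_1\eta_2\kappa_{fcd}}2\min\Big\{\frac{\eta_2}{\kappa_{bhm}},1\Big\}.
\end{equation}
We cut the run into \emph{rounds}, each ending with the next success or reduction. All iterations of a round use the same $x$, $Q$ and $\Delta$. The following count is that of \cite[Theorem 3.6]{CS}.

\begin{lemma}[Cost of a round]\label{lem:round}
A round makes at most $3q+1$ oracle calls, and at most $q$ more if $Q$ is redrawn.
\end{lemma}

\begin{proof}
Steps (i) and (ii) increase the number of points in $B_\Delta$, and step (iii) keeps all points in $B_\Delta$. So (i) and (ii) occur at most $q$ times in total, and never after (iii).

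Call a point \emph{settled} if it has length $\Delta$ and is orthogonal to all the others. Step (iii) inserts a vector of length $\Delta$ orthogonal to the retained points. Hence the new point is settled, and retained settled points stay settled. A settled point $y_i$ is never the one removed: it is not in the span of the others, and in a basis it has $w_i=y_i/\Delta^2$, so $\Delta\|w_i\|=1<\Lambda$. Thus (iii) occurs at most $q$ times.

Iterations of type (iii) make two calls, and the others, including the last one, make one.
\end{proof}

\section{Model accuracy via Lagrange polynomials.}\label{sec:model}

Interpolation controls the inner products of the gradient error with the sample points. The next lemma turns this into a bound on its norm. Put
\[
\lambda=\sqrt{2q+q^2(\Lambda^2-1)},
\]
and note that $\lambda=\cO(\sqrt q)$ when $\Lambda=1+\cO(1/q)$.

\begin{lemma}[A poised set controls every direction]\label{lem:poised}
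If $\cY$ is $\Lambda$-poised in $B_\Delta$, then $\Delta\|e\|\le\lambda\max_i|y_i^Te|$ for all $e\in\R^q$.
\end{lemma}

\begin{proof}
Rescale so that $\Delta=1$. Then $\|w_i-y_i\|^2=\|w_i\|^2-2+\|y_i\|^2\le\Lambda^2-1$. Let $a_i=y_i^Te$, so that $e=\sum_ia_iw_i$, and let $z=\sum_ia_iy_i$. Expanding $\|e-z\|^2$ and dropping $\|z\|^2$ gives
\[
\|e\|^2\le2e^Tz+\|e-z\|^2=2\sum_ia_i^2+\Big\|\sum_ia_i(w_i-y_i)\Big\|^2\le\big(2q+q^2(\Lambda^2-1)\big)\max_ia_i^2.\qedhere
\]
\end{proof}

Fix a constant $\nu\ge0$, the noise level tolerated relative to $\Delta^2$. For an exact oracle one can take $\nu=0$. Define
\begin{equation}\label{eq:C1}
\begin{gathered}
\kappa_{eg}=\lambda\Big(\frac L2+\nu\Big),\qquad \kappa_{ef}=\kappa_{eg}+\frac{L+\kappa_{bhm}}2,\\
C_1=\Big(\max\Big\{\eta_2,\ \kappa_{bhm},\ \frac{2\kappa_{ef}+2\nu}{(1-\eta_1)\kappa_{fcd}}\Big\}+\kappa_{eg}\Big)^{-1}.
\end{gathered}
\end{equation}

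\begin{lemma}[A reduction implies a small gradient]\label{lem:reduce}
If a reduction occurs at a radius $\Delta$ with $2\epsilon_f\le\nu\Delta^2$, then $C_1\|G\|<\Delta$.
\end{lemma}

\begin{proof}
By Assumptions \ref{as:phi} and \ref{as:f},
\begin{equation}\label{eq:taylor}
|F(y)-G^Ty|\le(L/2+\nu)\Delta^2\qquad\text{for all }y\in B_\Delta.
\end{equation}
At a reduction, $\cY$ is $\Lambda$-poised and $F(y_i)=g^Ty_i$. Apply \eqref{eq:taylor} first at the points $y_i$, together with Lemma \ref{lem:poised} for $e=g-G$, and then at $v$. This gives
\begin{equation}\label{eq:fl}
\|g-G\|\le\kappa_{eg}\Delta,\qquad F(v)-m(v)\le(\kappa_{ef}+\nu)\Delta^2.
\end{equation}
Either $\|g\|<\max\{\eta_2,\kappa_{bhm}\}\Delta$, or else the step was rejected because $F(v)>\eta_1m(v)$, and Assumption \ref{as:tr} yields
\[
(\kappa_{ef}+\nu)\Delta^2>-(1-\eta_1)m(v)\ge\tfrac12(1-\eta_1)\kappa_{fcd}\|g\|\Delta.
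\]
In both cases $\|g\|/\Delta$ is less than the maximum in \eqref{eq:C1}. Now use $\|G\|\le\|g\|+\kappa_{eg}\Delta$.
\end{proof}

\section{Complexity analysis in the full space and in subspaces.}\label{sec:complexity}

Fix $r>0$ with $\Delta_0\ge\gamma r$, and put
\begin{equation}\label{eq:R}
R=\frac{2\,(\phi(x_0)-\phi^\star+2\epsilon_f)}{C_2(\gamma r)^2}+\log_{1/\gamma}\frac{\Delta_0}{\gamma r}.
\end{equation}
Every radius has the form $\gamma^j\Delta_0$ with $j\in\mathbb Z$. Let $\delta$ be the unique number of this form in $[\gamma r,r)$; then $\delta\le\Delta_0$. Call a round \emph{bad} if it has $\Delta\le\delta$ and ends with a reduction.

The potential below is modeled on drift analysis of evolution strategies, where logarithmic penalties on step sizes that are too large or too small appear in \cite{AAG}; see also \cite{Lengler}. For trust-region methods, a potential combining the objective with $\Delta^2$ is used in \cite{BCMS}, together with a renewal argument. Pathwise inequalities similar to the next one are proved in other ways in \cite{CartisScheinberg,GRVZ}.

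\begin{lemma}[Bound on the number of rounds]\label{lem:count}
If $b_t$ of the first $t$ rounds are bad, then $t\le R+2b_t$.
\end{lemma}

\begin{proof}
The quantity
\[
\Psi=\frac{2\,(f(x)-\phi^\star+\epsilon_f)}{C_2\delta^2}+\Big|\log_{1/\gamma}\frac\Delta\delta\Big|
\]
is nonnegative and is initially at most $R$. Its first term never increases, and its second term changes by $\pm1$ in each round. The second term goes up only in a bad round or at a success with $\Delta\ge\delta$. In the latter case the first term drops by at least $2$, by \eqref{eq:decrease}. So $\Psi$ rises by $1$ in a bad round and falls by at least $1$ in every other round. Hence $0\le R+b_t-(t-b_t)$.
\end{proof}

The next lemma is needed only for the subspace version.

\begin{lemma}[Random subspaces are well aligned]\label{lem:haar}
Let $3\le q\le n$, let $Q$ be Haar distributed, and let $u\in\R^n$ be nonzero. Then $\Prob\big[\|Q^Tu\|^2\le\frac q{10n}\|u\|^2\big]\le\frac3{10}$.
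\end{lemma}

\begin{proof}
By rotation invariance we may instead fix $Q$ and let $u$ be standard Gaussian. Then $\|u\|^2/\|Q^Tu\|^2=1+\chi^2_{n-q}/\chi^2_q$, with independent chi-squared variables. Since $\E[1/\chi_q^2]=1/(q-2)$, this ratio has mean $(n-2)/(q-2)\le3n/q$. Apply Markov's inequality at the level $10n/q$.
\end{proof}

We can now prove the main result. As in \cite{CS}, the notation $\cO$ hides the additive logarithmic term and constants that do not depend on $n$, $q$ or $\epsilon$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:phi}, \ref{as:f} and \ref{as:tr} hold. Let $\epsilon,r>0$ and $\Delta_0\ge\gamma r$, and let $R$ be given by \eqref{eq:R}.
\begin{enumerate}
\item[(a)] If $r\le C_1\epsilon$ and $2\epsilon_f\le\nu(\gamma r)^2$, then the full-space version of Algorithm \ref{alg} satisfies
\[
N_\epsilon\le n+1+(3n+1)R.
\]
\item[(b)] If $r\le\sqrt{q/(10n)}\,C_1\epsilon$, $q\ge3$ and $\epsilon_f=0$, then the subspace version satisfies
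\[
\E[N_\epsilon]\le q+1+\tfrac52(4q+1)R.
\]
\end{enumerate}
If $\Lambda=1+\cO(1/q)$ and $r$ is within a constant factor of its upper bound, these bounds are $\cO(n^2\epsilon^{-2})$ and $\cO(nq\epsilon^{-2})$, respectively.
\end{theorem}

\begin{proof}
Let $T\le\infty$ be the number of rounds completed when an iterate first satisfies $\|\nabla\phi(x)\|\le\epsilon$. Thus $\|\nabla\phi(x)\|>\epsilon$ in rounds $1,\dots,T$. Initialization makes at most $q+1$ calls. By Lemma \ref{lem:round}, it suffices to prove $T\le R$ in (a) and $\E[T]\le\frac52R$ in (b).

(a) Suppose that one of the first $T$ rounds is bad, and take the first such round. The radius can pass below $\delta$ only in a bad round, so this round has $\Delta=\delta\ge\gamma r$. Lemma \ref{lem:reduce} applies and gives $C_1\|\nabla\phi(x)\|<\delta<C_1\epsilon$, a contradiction. So none of these rounds is bad, and Lemma \ref{lem:count} gives $T\le R$.

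(b) Here Lemma \ref{lem:reduce} applies at every radius. If round $j\le T$ is bad, then
\[
\|Q^T\nabla\phi(x)\|<\delta/C_1<\sqrt{q/(10n)}\,\|\nabla\phi(x)\|.
\]
The event $\{j\le T\}$ and the iterate of round $j$ are determined before the matrix $Q$ of that round is drawn. So Lemma \ref{lem:haar} gives $\Prob[j\le T\text{ and round $j$ is bad}]\le\frac3{10}\Prob[j\le T]$. Summing over $j\le t$ and writing $T_t=\min\{T,t\}$, we get $\E[b_{T_t}]\le\frac3{10}\E[T_t]$. By Lemma \ref{lem:count},
\[
\E[T_t]\le R+\tfrac35\E[T_t].
\]
Hence $\E[T_t]\le\frac52R$, and monotone convergence gives $\E[T]\le\frac52R$.

Finally, $\Lambda=1+\cO(1/q)$ gives $C_1^{-1}=\cO(\sqrt q)$. In both cases $r^{-2}=\cO(n\epsilon^{-2})$, and so $R=\cO(n\epsilon^{-2})$. The term $\epsilon_f$ contributes at most $2\nu/C_2$ to $R$.
\end{proof}

\subsection{Comparison with the original statements.}

\paragraph{The noise range.}
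Theorem 4.5 of \cite{CS} assumes $\Delta_0\ge\gamma\bar C_1\epsilon$ and $\epsilon^2>2\epsilon_f/(\gamma^2\tau C_2\bar C_1^2)$ for some $\tau\in(0,1)$. With $\nu=\tau C_2$ and $r=\bar C_1\epsilon$, these give the hypotheses of part (a), provided that $\bar C_1\le C_1$.

The constant $\bar C_1$ is \eqref{eq:C1} with $\kappa_{eg}=\lambda L$ and with another term in place of $2\nu$. That term was printed as $4\epsilon_f$, and was corrected to $\max\{\eta_2,\kappa_{ef}\}$ in \cite[Lemma 2.3]{CSS}. The proof in \cite{CS} also enlarges $L$, without loss of generality, so that $2\epsilon_f\le\nu\Delta^2$ implies $4\Lambda\epsilon_f\le L\Delta^2$; this step requires $L\ge2\Lambda\nu$. Then our $\kappa_{eg}$ is at most $\lambda L$. Since also $2\nu\le\eta_2$, the corrected constant satisfies $\bar C_1\le C_1$. If one enlarges $L$ to be at least $4\nu$, then $\kappa_{eg}+\nu\le\lambda L$, and the constant as printed satisfies $\bar C_1\le C_1$ as well.

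\paragraph{Other models and other random subspaces.}
Theorem 6.13 of \cite{CS} concerns an exact oracle, models that are fully linear at every iteration, and any random $Q$ for which $\|Q^T\nabla\phi(x)\|\ge\alpha\|\nabla\phi(x)\|$ has conditional probability at least $\theta>1/2$. There every iteration is a round, and \eqref{eq:fl} with $\nu=0$ holds by hypothesis. The proof of (b), with $1-\theta$ in place of $3/10$ and $r=\alpha C_1\epsilon$, gives
\[
\E[T]\le\frac R{2\theta-1}.
\]
Up to rounding of the logarithm, this is that theorem with $1/(2\theta-1)$ in place of the larger factor $2\theta/(2\theta-1)^2$.

\section{Extension to polynomials of higher degree.}\label{sec:poly}

Section 6.3 of \cite{CS} notes that the subspace bound stays linear in $n$ under higher-degree interpolation. For completeness we prove this too. Let $\cP$ be a $p$-dimensional space of polynomials on $\R^q$ that have degree at most $d$ and vanish at $0$, and suppose that it contains all linear forms. Algorithm \ref{alg} now keeps up to $p$ points, takes its Lagrange polynomials in $\cP$, and sets $g=\nabla h(0)$, where $h\in\cP$ interpolates $F$ on $\cY$. As in \cite{CS}, we assume that the Lagrange polynomials exist when step (iii) is reached.

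The use of volumes and Hadamard's inequality below comes from \cite[Theorem 5.1]{CS}, and the doubling estimate is of the kind used in \cite[Chapter 6]{CSV}. A linear recursion replaces the dyadic induction of \cite{CS}.

\begin{proposition}\label{prop:poly}
In this setting, Lemma \ref{lem:reduce} holds with $\lambda=dp\Lambda$, and step (iii) occurs at most $p+\lceil2p\log p\rceil+(1+\frac p2\log p)/\log\Lambda$ times in a round.
\end{proposition}

\begin{proof}
We have $h(y)-G^Ty=\sum_i\ell_i(y)(F(y_i)-G^Ty_i)$. If $\cY$ is $\Lambda$-poised, \eqref{eq:taylor} bounds this in absolute value by $p\Lambda(L/2+\nu)\Delta^2$ on $B_\Delta$. Bernstein's inequality \cite{BE} states that $|P'(0)|\le d\max_{[-1,1]}|P|$ for a univariate polynomial $P$ of degree at most $d$. Applied on each diameter of $B_\Delta$, it gives $\|g-G\|\le\kappa_{eg}\Delta$. The rest of the proof of Lemma \ref{lem:reduce} is unchanged.

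Let $M_t>\Lambda$ be the maximum found at the $t$-th execution of (iii) in a round. Replacing $y_i$ by $y$ turns $\ell_i$ into $\ell_i/\ell_i(y)$, whose supremum norm on $B_\Delta$ is $1$. It turns each other $\ell_j$ into $\ell_j-\ell_j(y)\ell_i/\ell_i(y)$, which at most doubles its norm. If there are more than $p$ executions, some index is chosen for the second time at some $t_0\le p+1$, and then $M_{t_0}\le2^p$.

Fix a basis $\pi_1,\dots,\pi_p$ of $\cP$. Let $V_t=|\det(\pi_i(y_j))|$ before the $t$-th execution, and let $V^*$ be the maximum of this expression over $p$ points of $B_\Delta$, attained at $y_1^*,\dots,y_p^*$. Cramer's rule and Hadamard's inequality give
\[
V_{t+1}=M_tV_t,\qquad V^*/V_t=|\det(\ell_i(y_j^*))|\le(\sqrt p\,M_t)^p.
\]
So $u_t=\log(V^*/V_t)-\frac p2\log p$ satisfies
\[
u_t\le p\log M_t,\qquad u_{t+1}=u_t-\log M_t\le(1-1/p)u_t.
\]
Since $u_{t_0}\le p^2$, we have $u_t\le1$ after $\lceil2p\log p\rceil$ further executions. Each later execution lowers $u_t$ by more than $\log\Lambda$, while $u_t\ge-\frac p2\log p$ always holds.
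\end{proof}

For fixed $d$ and $\Lambda$, both $\lambda$ and the cost of a round are therefore polynomial in $q$. The proof of Theorem \ref{thm:main}(b) then gives $\E[N_\epsilon]=\cO(nq^\beta\epsilon^{-2})$, with $\beta$ depending only on $d$.

\section{Conclusions.}

The complexity bounds of \cite{CS} follow from three facts. A round costs $\cO(q)$ evaluations. The radius is reduced only when the projected gradient is $\cO(\sqrt q\,\Delta)$. The potential $\Psi$ drops in every round that does not reduce a small radius. Before an $\epsilon$-stationary point is reached, such reductions never occur in the full space, and in a random subspace they occur with probability at most $3/10$ per round. As in \cite{CS}, the subspace result is for an exact oracle; a modified method that tolerates noise in subspaces is studied in \cite{CSS}.

\begin{thebibliography}{99}

\bibitem{AAG}
Y.~Akimoto, A.~Auger, and T.~Glasmachers.
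Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule.
In \emph{Proceedings of GECCO}, 2018. arXiv:1802.03209.

\bibitem{BCMS}
J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via supermartingales.
\emph{INFORMS J. Optim.}, 1:92--119, 2019.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{CR23}
C.~Cartis and L.~Roberts.
Scalable subspace methods for derivative-free nonlinear least-squares optimization.
\emph{Math. Program.}, 199:461--524, 2023.

\bibitem{CR26}
C.~Cartis and L.~Roberts.
A note on the complexity of random subspace model-based methods for derivative-free optimization.
arXiv:2608.17307, 2026.

\bibitem{CartisScheinberg}
C.~Cartis and K.~Scheinberg.
Global convergence rate analysis of unconstrained optimization methods based on probabilistic models.
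\emph{Math. Program.}, 169:337--375, 2018.

\bibitem{CS}
A.~Chaudhry and K.~Scheinberg.
On complexity of model-based derivative-free methods.
arXiv:2510.14935, 2025. Also in \emph{International Congress of Mathematicians 2026}, vol.~7, pp.~208--228, SIAM. Numbering follows the arXiv version.

\bibitem{CSS}
A.~Chaudhry, K.~Scheinberg, and S.~Sun.
Powell-style model-based derivative-free optimization with complexity guarantees.
arXiv:2609.09441, 2026.

\bibitem{CSV}
A.~R. Conn, K.~Scheinberg, and L.~N. Vicente.
\emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{GRVZ}
S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang.
Direct search based on probabilistic descent.
\emph{SIAM J. Optim.}, 25:1515--1541, 2015.

\bibitem{Lengler}
J.~Lengler.
Drift analysis.
arXiv:1712.00964, 2017.

\bibitem{Powell}
M.~J.~D. Powell.
UOBYQA: unconstrained optimization by quadratic approximation.
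\emph{Math. Program.}, 92:555--582, 2002.

\end{thebibliography}

\end{document}
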